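# Convergence Regions of a Two-Mapping Viscosity Scheme for Quasi-Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Saejung and Wongchan (2013) proved that the scheme $x_{n+1}=\lambda_n(f(x_n)+g(Tx_n))+(1-\lambda_n)Tx_n$, with vanishing nonsummable steps, converges strongly if $T$ is strongly quasi-nonexpansive, $I-T$ is demiclosed at zero, and the Lipschitz constants of $f$ and $g$ satisfy $\alpha+\beta<1$. We let $T$ be merely quasi-nonexpansive and determine, up to closure, the nonempty parts of this triangle on which convergence can survive. For $L$-Lipschitzian mappings, with any $L>1$, a nonempty relatively closed set occurs if and only if it is a lower set for the two quantities $\alpha/(1-\beta)$ and $\beta+\alpha/L$. Each such set is realized on $\ell^2$. We obtain the corresponding classification without a Lipschitz condition on $T$, and also for one fixed step sequence with $\lambda_{n+1}/\lambda_n\to1$.

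## 1. Introduction

Throughout, $H$ is a real Hilbert space and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T:H\to H$. We use the following terminology.

(i) $T$ is *quasi-nonexpansive* if it has a fixed point and $\|Tx-q\|\le\|x-q\|$ for every $x\in H$ and every fixed point $q$.

(ii) Such a mapping is *strongly quasi-nonexpansive* if $x_n-Tx_n\to0$ for each bounded sequence satisfying $\|x_n-q\|-\|Tx_n-q\|\to0$ for some fixed point $q$.

(iii) $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

A sequence of steps $\lambda=\{\lambda_n\}\subset(0,1)$ is *admissible* if

(C1) $\lambda_n\to0$;

(C2) $\sum_{n=1}^\infty\lambda_n=\infty$.

An admissible sequence is *regular* if $\lambda_{n+1}/\lambda_n\to1$. The usual choice $\lambda_n=1/(n+1)$ is regular.

Three classical schemes approximate a fixed point of a nonexpansive mapping in norm. In 1967, Halpern [1] used a constant anchor $u$:
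$$x_{n+1}=\lambda_nu+(1-\lambda_n)Tx_n.\tag{1}$$
In 2000, Moudafi [2] replaced the anchor by the value of a contraction $f$:
$$x_{n+1}=\lambda_nf(x_n)+(1-\lambda_n)Tx_n.\tag{2}$$
In Yamada's hybrid steepest descent method [3], a contraction $g$ is evaluated after $T$:
$$x_{n+1}=\lambda_ng(Tx_n)+(1-\lambda_n)Tx_n.\tag{3}$$

Marino and Xu [4] used both kinds of perturbation at once. Maingé [5] and Tian and Jin [6, 7] treated quasi-nonexpansive mappings after averaging them with the identity, and Wongchan and Saejung [8] treated strongly quasi-nonexpansive ones. Saejung and Wongchan [9] then unified these results through the scheme
$$x_{n+1}=\lambda_n\big(f(x_n)+g(Tx_n)\big)+(1-\lambda_n)Tx_n,\tag{4}$$
where $f$ is $\alpha$-Lipschitzian, $g$ is $\beta$-Lipschitzian, and $(\alpha,\beta)$ lies in
$$\Delta:=\{(\alpha,\beta):\alpha\ge0,\ \beta\ge0,\ \alpha+\beta<1\}.$$
For a single mapping, their theorem reads as follows.

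**Theorem 1** (see [9, Theorem 6]). *Let $T$ be strongly quasi-nonexpansive with $I-T$ demiclosed at zero. If $(\alpha,\beta)\in\Delta$ and $\lambda$ is admissible, then (4) converges strongly to the unique point $p$ with $p=P_{\operatorname{Fix}(T)}(f+g)(p)$.*

We ask how much of this conclusion survives when $T$ is only quasi-nonexpansive. Let $\mathcal R(T,\lambda)$ be the set of $(\alpha,\beta)\in\Delta$ such that (4) converges strongly to $p$ for every $\alpha$-Lipschitzian $f$, every $\beta$-Lipschitzian $g$, and every $x_1$. The *convergence region* of $T$ is
$$\mathcal R(T):=\bigcap_{\lambda\text{ admissible}}\mathcal R(T,\lambda).$$
Halpern's scheme corresponds to the origin of $\Delta$, Moudafi's to the $\alpha$-axis, and Yamada's to the $\beta$-axis.

Theorem 1 says that $\mathcal R(T)=\Delta$ under its hypotheses. Later work on quasi-nonexpansive mappings, such as [10, 11], also relies on strong quasi-nonexpansiveness. For nonexpansive $T$, Suzuki [12] showed that convergence of (1) for all anchors implies convergence of (2) for all contractions, and it follows that the region is either $\Delta$ or empty. Kohlenbach and Pinto [13] made this principle quantitative in hyperbolic spaces, again for nonexpansive mappings. In particular, nonexpansive counterexamples to the sufficiency of (C1) and (C2), as in [14], give only the empty region. We know of no published description of the intermediate possibilities.

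Two elementary rewritings of (4) constrain the region. If $T$ is $L$-Lipschitzian, part of $g\circ T$ can be absorbed into $f$. One can also rescale the steps, as in the proof of [9, Theorem 17]. We prove that, for each $L>1$ and for nonempty relatively closed sets, *there is no other constraint*. Every set compatible with these two rewritings is the convergence region of an $L$-Lipschitzian quasi-nonexpansive mapping of $\ell^2$ with $I-T$ demiclosed at zero.

The device of prescribing a mapping along an orbit and extending it by Kirszbraun's theorem goes back to Genel and Lindenstrauss [15]; see [16] for a recent example of this kind. Here we must also make *every* orbit with parameters in the prescribed set converge. To do so, we build a mapping that amplifies any shortfall relative to a divergent reference orbit. Another orbit can follow the reference orbit only if its parameters satisfy certain inequalities $\alpha+\beta m\ge t$, which we are free to choose.

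## 2. Preliminaries

We write $s_+=\max\{s,0\}$, $d(x,X)$ for the distance from $x$ to a set $X$, and $P_C$ for the metric projection onto a closed convex set $C$. The fixed point set of a quasi-nonexpansive mapping is closed and convex. The point $p$ in Theorem 1 is the unique fixed point satisfying
$$\langle f(p)+g(p)-p,\,q-p\rangle\le0\qquad\forall q\in\operatorname{Fix}(T).\tag{5}$$

**Lemma 2** (see [17]). *Let $a_n\ge0$, $\gamma_n\in[0,1]$, $\sum_n\gamma_n=\infty$, and $\limsup_n b_n\le0$. If $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$ for all $n$, then $a_n\to0$.*

**Lemma 3** (Kirszbraun–Valentine; see [18]). *A Lipschitzian mapping from a subset of a Hilbert space into that space extends to the whole space with the same Lipschitz constant.*

The next lemma is the part of the argument of [9] that needs only quasi-nonexpansiveness.

**Lemma 4.** *Suppose that $\|Tx\|\le\|x\|$ for all $x$, that $(\alpha,\beta)\in\Delta$, and that $\lambda$ is admissible. Then the sequence (4) is bounded and $x_{n+1}-Tx_n\to0$. If $x_n\rightharpoonup0$, then $x_n\to0$.*

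*Proof.* Put $u=f(0)+g(0)$ and $c=1-\alpha-\beta$. Then $\|x_{n+1}-\lambda_nu\|\le(1-c\lambda_n)\|x_n\|$. Hence $\|x_{n+1}\|\le\max\{\|x_n\|,\|u\|/c\}$, so the sequence is bounded, and (C1) gives $x_{n+1}-Tx_n\to0$. Moreover,
$$\|x_{n+1}\|^2\le(1-c\lambda_n)\|x_n\|^2+2\lambda_n\langle u,x_{n+1}\rangle .$$
The last assertion follows from Lemma 2. □

## 3. Main Results

For $1<L<\infty$, let $\mathcal Q_L$ be the class of $L$-Lipschitzian quasi-nonexpansive self-mappings $T$ of Hilbert spaces with $I-T$ demiclosed at zero. The class $\mathcal Q_\infty$ is defined in the same way, with no Lipschitz or continuity requirement. With the convention $1/\infty=0$, put
$$\sigma(\alpha,\beta)=\frac{\alpha}{1-\beta},\qquad\tau(\alpha,\beta)=\beta+\frac{\alpha}{L}.$$
For $P=(\alpha,\beta)$ and $P'=(\alpha',\beta')$ in $\Delta$, define
$$\begin{aligned}P'\preceq P&\iff\sigma(P')\le\sigma(P)\ \text{ and }\ \tau(P')\le\tau(P),\\P'\sqsubseteq P&\iff\alpha'\le\alpha\ \text{ and }\ \tau(P')\le\tau(P).\end{aligned}$$
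A subset of $\Delta$ is a *lower set* for one of these orders if it contains every point that lies below one of its points.

**Theorem 5.** *Let $1<L\le\infty$, and let $R$ be a nonempty relatively closed subset of $\Delta$.*

(i) *There is $T\in\mathcal Q_L$ with $\mathcal R(T)=R$ if and only if $R$ is a lower set for $\preceq$. In that case, for any admissible $\lambda$ given in advance, $T$ can be chosen so that also $\mathcal R(T,\lambda)=R$.*

(ii) *Let $\lambda$ be regular. There is $T\in\mathcal Q_L$ with $\mathcal R(T,\lambda)=R$ if and only if $R$ is a lower set for $\sqsubseteq$.*

*In both cases $T$ can be taken to be a continuous mapping of $\ell^2$ with $\|Tx\|<\|x\|$ for $x\ne0$. The failure at each point of $\Delta\setminus R$ then occurs with the steps $\lambda$, an affine $f$, and a self-adjoint linear $g$. The failing orbit has no norm-convergent subsequence, and the fixed point $0$ is not one of its weak cluster points.*

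The proof uses five lemmas. The first gives the necessity of the conditions.

**Lemma 6.** *Let $T\in\mathcal Q_L$. Then $\mathcal R(T,\lambda)$ is a lower set for $\sqsubseteq$ for every admissible $\lambda$, and $\mathcal R(T)$ is a lower set for $\preceq$.*

*Proof.* Let $f$ and $g$ have Lipschitz constants $\alpha'$ and $\beta'$.

Suppose that $P'\sqsubseteq P\in\mathcal R(T,\lambda)$. If $\beta'\le\beta$, there is nothing to prove. Otherwise $L<\infty$, and we put
$$\tilde f=f+(1-\beta/\beta')\,g\circ T,\qquad\tilde g=(\beta/\beta')\,g.$$
These mappings have Lipschitz constants $\alpha'+L(\beta'-\beta)\le\alpha$ and $\beta$. They give the same iteration (4) and the same inequality (5). Thus $P'\in\mathcal R(T,\lambda)$.

Suppose that $P'\preceq P\in\mathcal R(T)$. If $\beta'\ge\beta$, then $\alpha'=\sigma(P')(1-\beta')\le\alpha$, and the first part applies. Otherwise put $r=(1-\beta)/(1-\beta')\in(0,1)$ and
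$$\tilde f=rf,\qquad\tilde g=(1-r)I+rg,\qquad\tilde\lambda_n=\lambda_n/r.$$
The Lipschitz constants are $\sigma(P')(1-\beta)\le\alpha$ and $\beta$. The iteration and the solution of (5) are unchanged, and a tail of $\{\tilde\lambda_n\}$ is admissible. Thus $P'\in\mathcal R(T)$. □

We turn to the construction. A *test* is a pair $(m,t)$ with $0<m<L$ and $t>0$. A point $(\alpha,\beta)$ *passes* this test if
$$\alpha+\beta m\ge t,$$
and passes it *strictly* if the inequality is strict. A *datum* consists of a point $(a,b)\in\Delta$, an admissible sequence $\lambda$, and a nonempty finite set $\mathcal T$ of tests that $(a,b)$ passes strictly.

Fix a datum. Choose $1<\mu<\Lambda<L$ with $\mu\ge m$ for all $(m,t)\in\mathcal T$, and then $\varepsilon\in(0,1/2]$ with
$$\frac{\Lambda}{\sqrt{1-\varepsilon^2}}+2\varepsilon\le L.\tag{6}$$
Let $E$ be the Hilbert sum of planes $E_n$, $n\ge1$, where $E_n$ has the orthonormal basis $e_n,e_n'$. Given a nonzero $z_1\in E_1$ and pairs
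$$(m_n,t_n)\in\mathcal T\cup\{(1,1),(\mu,\mu)\},$$
put $\bar t_n=\min\{t_n,m_n\}$ and define recursively
$$\begin{aligned}\rho_n&=\|z_n\|,\\y_n&=\rho_n\Big(\bar t_ne_{n+1}+\sqrt{m_n^2-\bar t_n^{\,2}}\;e'_{n+1}\Big),\\z_{n+1}&=(1-\lambda_n)y_n+\lambda_n(a+bm_n)\rho_ne_{n+1}.\end{aligned}\tag{7}$$
Thus $z_n\in E_n$, $y_n\in E_{n+1}$, and $\|y_n\|=m_n\rho_n$. We also put
$$\pi_n=\lambda_n\rho_n(a+bm_n-t_n).\tag{8}$$

**Lemma 7.** *The vector $z_1$, the pairs $(m_n,t_n)$, and a number $c>0$ can be chosen so that the following hold.*

(i) *$\rho_*:=\inf_n\rho_n>0$, and $\mu\rho_n\le\varepsilon$ for all $n$.*

(ii) *For each $(m,t)\in\mathcal T$, there are infinitely many disjoint intervals $[N,N')$ of integers on which $(m_n,t_n)\in\{(m,t),(1,1),(\mu,\mu)\}$ and for which*
$$\sum_{n=N}^{N'-1}\Lambda^{N'-1-n}\pi_n\ge c.\tag{9}$$

*Proof.* We start with $z_1=e_1$ and rescale at the end. The two summands of $z_{n+1}$ have a nonnegative inner product, and $m_n\le\mu$ and $a+bm_n\le\mu$. So every choice of pairs gives
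$$(1-\lambda_n)m_n\rho_n\le\rho_{n+1}\le\mu\rho_n.\tag{10}$$

A *holding step* is the choice of $(\mu,\mu)$ when $\rho_n<1$, and of $(1,1)$ when $\rho_n\ge1$. Take $N_0$ such that $\lambda_n\le1/2$ and $(1-\lambda_n)\mu\ge\sqrt\mu$ for $n\ge N_0$. A holding step with $n\ge N_0$ satisfies
$$\begin{aligned}&\sqrt\mu\,\rho_n\le\rho_{n+1}\le\mu&&\text{if }\rho_n<1,\\&\rho_{n+1}=\big(1-(1-a-b)\lambda_n\big)\rho_n\ge1/2&&\text{if }\rho_n\ge1.\end{aligned}$$
Hence such steps preserve every interval that contains $[1/2,\mu]$. By these relations and (C2), sufficiently many consecutive holding steps bring $\rho_n$ into $[1/2,\mu]$.

Call $N\ge N_0$ *suitable* if $\rho_N\in[1/2,\mu]$ and $\lambda_N\ge\lambda_n$ for all $n\ge N$. Infinitely many indices have the latter property, because $0<\lambda_n\to0$. Therefore an unending run of holding steps meets infinitely many suitable indices.

Let $\gamma=\min\{a+bm-t:(m,t)\in\mathcal T\}>0$, and choose $K\ge1$ with
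$$\mu\sum_{k\ge K}(\mu/\Lambda)^k\le\gamma/2 .$$
Make holding steps until a suitable index is reached. From then on, proceed in stages, assigning the members of $\mathcal T$ to the stages cyclically. A stage begins at a suitable index $N$, uses its test for $K$ steps, and continues with holding steps.

In the first $K$ steps, $\pi_n\ge\gamma\lambda_n\rho_n>0$. In the later steps, (10) and the suitability of $N$ give
$$\pi_n\ge-\mu\lambda_n\rho_n\ge-\mu^{\,n-N+1}\lambda_N\rho_N .$$
Consequently, for $N'\ge N+K$,
$$\sum_{n=N}^{N'-1}\Lambda^{N'-1-n}\pi_n\ge\frac\gamma2\,\Lambda^{N'-1-N}\lambda_N\rho_N .$$
Begin the next stage at a suitable $N'\ge N+K$ for which the right-hand side is at least $1$.

Let $m_*$ be the smallest possible value of $m_n$. In every stage, $\rho_n$ stays in $[\tfrac12(m_*/2)^K,\mu^{K+1}]$. So the whole sequence $\{\rho_n\}$ is bounded and bounded away from zero. Finally, keep the pairs $(m_n,t_n)$ and replace $z_1$ by $cz_1$. This multiplies $z_n,y_n,\rho_n,\pi_n$ by $c$, and (i) and (ii) hold for small $c>0$. □

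Fix such a choice. Let $H_0=\mathbb Rw\oplus E$, where $w$ is a unit vector, and let $Q$ be the orthogonal projection onto $E$. For $y\in E$ with $\|y\|\le\varepsilon$, define the unit vector
$$\Gamma(y)=\sqrt{1-\|y\|^2}\,w+y .$$
The *reference orbit* is given by
$$\xi_1=w+z_1,\qquad\xi_{n+1}=(1-\lambda_n)\Gamma(y_n)+\lambda_n\big(2w+(a+bm_n)\rho_ne_{n+1}\big).\tag{11}$$
It satisfies
$$Q\xi_n=z_n,\qquad\tfrac{\sqrt3}{2}\le\langle\xi_n,w\rangle\le2,\qquad\|\xi_n\|>1.\tag{12}$$
The last inequality is clear for $n=1$, and for the other indices it follows from $\langle\xi_{n+1},\Gamma(y_n)\rangle\ge1-\lambda_n+\sqrt3\lambda_n$. Distinct terms of the orbit are at least $\rho_*$ apart, so the set $X=\{\xi_n:n\ge1\}$ is closed.

**Lemma 8.** *There are $\eta>0$ and a Lipschitzian mapping $U:H_0\to H_0$, with constant at most $L$, that have the following properties.*

(i) *$\|Ux\|\le\min\{1,(\|x\|-\varepsilon\,d(x,X))_+\}$ for all $x$.*

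(ii) *If $\|x-\xi_n\|\le\eta$, then $Ux\in\mathbb Rw\oplus E_{n+1}$ and*
$$0\le\langle Ux,e_{n+1}\rangle\le\langle y_n,e_{n+1}\rangle-\Lambda\langle z_n-x,e_n\rangle_+ .$$

(iii) *$U\xi_n=\Gamma(y_n)$ for all $n$. Moreover, $\{\xi_n\}$ satisfies (4) with $T=U$, an affine $a$-Lipschitzian $f$, and a self-adjoint linear $g$ with $\|g\|\le b$.*

*Proof.* Choose $\eta>0$ such that
$$4\Lambda\eta\le(\Lambda-\mu)\rho_*,\qquad\Lambda\eta\le\inf_n\rho_n\bar t_n .$$
The closed balls in $E$ with centres $z_n$ and radius $\eta$ are disjoint. On the $n$th ball define
$$Sz=y_n-\Lambda\langle z_n-z,e_n\rangle_+\,e_{n+1}.\tag{13}$$
The $e_{n+1}$-coordinate of $Sz$ lies in $[0,\rho_n\bar t_n]$, so $\|Sz\|\le\|y_n\|\le\varepsilon$.

The mapping $S$ is $\Lambda$-Lipschitzian on each ball. Let $z,z'$ lie in the balls with indices $n\ne l$, and put $D=\|z_n-z_l\|\ge\rho_*$. By orthogonality, $\|y_n-y_l\|\le\mu D$. Hence
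$$\|Sz-Sz'\|\le\mu D+2\Lambda\eta\le\Lambda(D-2\eta)\le\Lambda\|z-z'\| .$$
Extend $S$ by Lemma 3 and compose it with the projection onto the ball of radius $\varepsilon$ about $0$. We obtain a $\Lambda$-Lipschitzian mapping $S:E\to E$ that satisfies (13) and has $\|Sz\|\le\varepsilon$ everywhere. Now put
$$\chi_0(x)=\sup_n\left(\frac{\langle x,\xi_n\rangle}{\|\xi_n\|}-\varepsilon\|x-\xi_n\|\right),\qquad\chi(x)=\min\{1,\chi_0(x)_+\},$$
$$Ux=\chi(x)\,\Gamma(SQx).$$

Since $\|Ux\|=\chi(x)$ and $\chi_0(x)\le\|x\|-\varepsilon\,d(x,X)$, we have (i). Property (ii) follows from (13) and $0\le\chi\le1$.

To estimate the Lipschitz constant, let $h=x-x'$ and $\Lambda'=\Lambda/\sqrt{1-\varepsilon^2}$. From (12) and $\|z_n\|\le\varepsilon$ we get
$$|\chi(x)-\chi(x')|\le|\langle h,w\rangle|+2\varepsilon\|h\| .$$
The mapping $\Gamma$ is $(1-\varepsilon^2)^{-1/2}$-Lipschitzian on its domain. Unit vectors $v,v'$ satisfy $\|rv-r'v'\|^2=(r-r')^2+rr'\|v-v'\|^2$. Therefore
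$$\|Ux-Ux'\|\le\Big(\big(|\langle h,w\rangle|+2\varepsilon\|h\|\big)^2+\Lambda'^2\|Qh\|^2\Big)^{1/2}\le(\Lambda'+2\varepsilon)\|h\|,$$
and (6) applies.

Finally, $\chi_0(\xi_n)\ge\|\xi_n\|>1$, so $U\xi_n=\Gamma(y_n)$. Define
$$f(x)=2w+a\sum_{n\ge1}\langle x,z_n/\rho_n\rangle\,e_{n+1},$$
which is $a$-Lipschitzian by Bessel's inequality. Let $g$ vanish on $\mathbb Rw\oplus E_1$. On $E_{n+1}$, let $g$ be $b$ times the orthogonal reflection that takes $y_n/\|y_n\|$ to $e_{n+1}$. Then $g$ is self-adjoint, $\|g\|\le b$, and
$$f(\xi_n)+g(U\xi_n)=2w+(a+bm_n)\rho_ne_{n+1}.$$
Together with (11), this proves (iii). □

Next, take a nonempty family of data indexed by $j\in J$, with the corresponding spaces $H_j$ and mappings $U_j$. Write $x=(x^j)_j$ for a point of $H=\bigoplus_jH_j$, and define
$$Vx=(U_jx^j)_j,\qquad\kappa(x)=\frac1{\max\{1,\|Vx\|\}},\qquad Tx=\kappa(x)Vx .\tag{14}$$
Thus $T$ is $V$ followed by the projection onto the unit ball, and $T=U_j$ on $H_j$. Once an index $j$ is fixed, the symbols $U,X,\xi_n,\varepsilon$, and so on refer to its datum.

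**Lemma 9.** *The mapping $T$ is continuous, belongs to $\mathcal Q_L$, and satisfies $\|Tx\|<\|x\|$ for $x\ne0$. In particular, $\operatorname{Fix}(T)=\{0\}$.*

*Proof.* Lemma 8(i) gives $U_j0=0$. It also gives $\|U_jx\|<\|x\|$ for $x\neq0$, because either $d(x,X)>0$, or $x\in X$ and $\|x\|>1$. Hence $V$ is well defined and $\|Tx\|<\|x\|$ for $x\ne0$. The continuity of the $U_j$ and the bounds $\|U_jx^j\|\le\|x^j\|$, which control the tails, show that $V$ and $T$ are continuous. If $L<\infty$, both are $L$-Lipschitzian.

Let $v_k\rightharpoonup v$ and $v_k-Tv_k\to0$. Fix $j$, and suppose that $\|v_k^j\|$ is bounded away from zero along a subsequence. Since $\|v_k^j\|\le\|Uv_k^j\|+o(1)$, Lemma 8(i) gives indices $n(k)$ with $v_k^j-\xi_{n(k)}\to0$ along that subsequence. By Lemma 8(ii), $\langle Tv_k,z_{n(k)}\rangle=0$ for large $k$, whereas $\langle v_k,z_{n(k)}\rangle\ge\rho_*^2+o(1)$. This contradicts $v_k-Tv_k\to0$. So $v_k^j\to0$ for every $j$, and $v=0$. □

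The next lemma shows that an orbit can avoid the fixed point only by passing all the tests of some datum.

**Lemma 10.** *Let $(\alpha,\beta)\in\Delta$. Let $\{x_n\}$ be generated by (4) with the mapping (14), an $\alpha$-Lipschitzian $f$, a $\beta$-Lipschitzian $g$, and admissible steps $\{\nu_n\}$. Assume one of the following:*

(a) *every test of every datum satisfies $t\le m$;*

(b) *all the data have the same regular step sequence $\lambda$, and $\nu=\lambda$.*

*If $\{x_n\}$ does not converge strongly to $0$, then $(\alpha,\beta)$ passes all the tests of some datum.*

*Proof.* *Step 1: the orbit approaches one reference orbit.* By Lemma 4, $\{x_n\}$ is bounded but not weakly null, and $\delta_n:=\|x_{n+1}-Tx_n\|\to0$. So there is $j$ such that $r_n:=\|x_n^j\|$ does not tend to $0$. Put $d_n=d(x_n^j,X)$. By (12) and Lemma 8(i),
$$d_n\ge1-r_n,\qquad r_{n+1}\le\kappa(x_n)\min\{1,(r_n-\varepsilon d_n)_+\}+\delta_n .\tag{15}$$

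Suppose that $\liminf_n r_n<r<1$. For all large $n$, the inequality $r_n<r$ implies
$$r_{n+1}\le\max\{\delta_n,\ r_n-\varepsilon(1-r)/2\}<r .$$
By induction, this holds for all large $n$. Taking upper limits gives $r_n\to0$, a contradiction.

Thus $\liminf_n r_n\ge1$. Since $\|Tx_n\|\le1$, we also have $\limsup_n\|x_n\|\le1$. Hence $r_n\to1$ and $x_n-x_n^j\to0$. Now (15) gives $d_n\to0$ and $\kappa(x_n)\to1$.

*Step 2: the orbit follows the reference orbit in order.* Choose indices $n(k)$ with $x_k-\xi_{n(k)}\to0$. Step 1 gives $x_{k+1}-Ux_k^j\to0$. Since $U$ is Lipschitzian, it follows that $x_{k+1}-\Gamma(y_{n(k)})\to0$. Projecting onto $E$, we obtain
$$z_{n(k+1)}-y_{n(k)}\to0 .$$
Unless $n(k+1)=n(k)+1$, these two vectors are orthogonal and their difference has norm at least $\rho_*$. So there is an integer $l$ such that $n(k)=k-l$ for large $k$.

Relabel $x_{n+l}$ as $x_n$. Then
$$x_n-\xi_n\to0,\qquad Tx_n-\Gamma(y_n)\to0,\tag{16}$$
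and, for large $n$,
$$x_{n+1}=Tx_n+\nu_{n+l}h_n,\qquad h_n:=f(x_n)+g(Tx_n)-Tx_n .$$

*Step 3: the perturbation is limited in the direction $e_{n+1}$.* The segment $W=\{sw:0\le s\le2\}$ is compact. Hence $\langle\cdot,e_{n+1}\rangle\to0$ uniformly on $f(W)\cup g(W)$. By (12) and (16),
$$d(x_n,W)=\rho_n+o(1),\qquad d(Tx_n,W)=m_n\rho_n+o(1),\qquad\langle Tx_n,e_{n+1}\rangle=\rho_n\bar t_n+o(1).$$
The Lipschitz conditions on $f$ and $g$ therefore give
$$\langle h_n,e_{n+1}\rangle\le\rho_n(\alpha+\beta m_n-\bar t_n)+o(1).\tag{17}$$

Suppose that $(\alpha,\beta)$ fails a test $(m,t)$ of the $j$th datum. Let $M$ be the union of the intervals that Lemma 7(ii) provides for this test, and put
$$\zeta=\min\{t-\alpha-\beta m,\ 1-\alpha-\beta\}>0,\qquad\omega_n=\rho_n(t_n-\bar t_n)\ge0 .$$
For $n\in M$, each of the three possible pairs $(m_n,t_n)$ satisfies $\alpha+\beta m_n-t_n\le-\zeta$. So (17) gives $\langle h_n,e_{n+1}\rangle\le\omega_n-\zeta\rho_*/2$ for large $n\in M$. It follows that
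$$\nu_{n+l}\langle h_n,e_{n+1}\rangle\le\lambda_n\omega_n\qquad\text{for large }n\in M.\tag{18}$$
Indeed, in case (a) we have $\omega_n=0$. In case (b), $\{\omega_n\}$ is bounded and $\nu_{n+l}/\lambda_n\to1$.

*Step 4: the shortfall is amplified.* Let $s_n=\langle z_n-x_n,e_n\rangle$. By (16), $s_n\to0$. Lemma 8(ii) and $\kappa\le1$ give, for large $n$,
$$\langle y_n-Tx_n,e_{n+1}\rangle\ge\Lambda(s_n)_+ .$$
By (7) and (8), $\langle z_{n+1}-y_n,e_{n+1}\rangle=\pi_n+\lambda_n\omega_n$. Combining these facts with (18), we obtain for large $n\in M$
$$\begin{aligned}s_{n+1}&=\langle z_{n+1}-y_n,e_{n+1}\rangle+\langle y_n-Tx_n,e_{n+1}\rangle-\nu_{n+l}\langle h_n,e_{n+1}\rangle\\&\ge\pi_n+\Lambda(s_n)_+ .\end{aligned}$$
Iterate this over a late interval $[N,N')$ from Lemma 7(ii), using $(s_N)_+\ge0$ in the first step and $(s_n)_+\ge s_n$ afterwards. By (9), $s_{N'}\ge c$. There are infinitely many such intervals, which contradicts $s_n\to0$. □

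*Proof of Theorem 5.* Necessity is Lemma 6. For sufficiency, take $T=0$ if $R=\Delta$. Otherwise let $J$ be the set of points of $\Delta\setminus R$ with rational coordinates. Since $\Delta\setminus R$ is relatively open, every $(\alpha,\beta)\in\Delta\setminus R$ satisfies $a\le\alpha$ and $b\le\beta$ for some $(a,b)\in J$.

Fix $(a,b)\in J$. A nonempty lower set contains the origin, so $(a,b)\ne(0,0)$. Choose $r\in(0,1)$ such that $(a',b'):=(ra,rb)\notin R$. We assign the following tests to $(a,b)$.

1. If $\tau(a,b)>0$, choose $m\in(0,L)$ with $\delta:=1/m-1/L<\tau(a,b)-\tau(a',b')$, and put $t=m(\tau(a',b')+\delta)$. Then $t<m\tau(a,b)\le\min\{m,a+bm\}$. A point $(\alpha,\beta)$ passing this test satisfies
$$\tau(\alpha,\beta)=\beta+\alpha/m-\alpha\delta\ge\tau(a',b').$$

2. In case (i), if $a>0$, take $m=t=\sigma(a',b')$. Passing this test means that $\sigma(\alpha,\beta)\ge\sigma(a',b')$.

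3. In case (ii), if $a>0$, take $0<m<a-a'$ and $t=a'+m$. Passing this test implies that $\alpha\ge a'$.

At least one test is assigned, and $(a,b)$ passes each of them strictly. In case (i), all the tests satisfy $t\le m$. When a test is omitted because $\tau(a,b)=0$ or $a=0$, the inequality it would enforce holds automatically. Hence a point that passes all the assigned tests lies above $(a',b')$ in the relevant order, and so it lies outside $R$.

Together with $\lambda$, these tests form a datum for each $(a,b)\in J$. Let $T$ be the mapping (14). Since $J$ is countable, $H$ is isometric to $\ell^2$, and Lemma 9 gives the stated properties of $T$. Lemma 10 gives $R\subset\mathcal R(T)$ in case (i), and $R\subset\mathcal R(T,\lambda)$ in case (ii).

If $(\alpha,\beta)\in\Delta\setminus R$, choose $(a,b)\in J$ with $a\le\alpha$ and $b\le\beta$. Compose the mappings $f$ and $g$ of Lemma 8(iii) with the orthogonal projection onto the corresponding summand of $H$. The resulting orbit is $\{\xi_n\}$. Its terms are at least $\rho_*$ apart and satisfy $\langle\xi_n,w\rangle\ge\sqrt3/2$. Thus $\mathcal R(T)\subset\mathcal R(T,\lambda)\subset R$, and the failure has the stated form. □

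*Remark 11.*

(1) Theorem 5 describes every nonempty region up to closure, because the closure in $\Delta$ of a lower set is a lower set. To see this, let $P_k\to P$, let $P'$ lie below $P$, and let $0<r<1$. Each of the functions $\varphi=\alpha,\sigma,\tau$ is continuous and nonnegative, and $\varphi(rP')\le r\varphi(P')$. So $rP'$ lies below $P_k$ for large $k$, and we may let $r\to1$.

(2) If a nonseparable space is allowed in Theorem 5(i), one mapping can satisfy $\mathcal R(T,\lambda)=R$ for *every* admissible $\lambda$. Use one datum for each $(a,b)\in J$ and each admissible $\lambda$. Lemmas 9 and 10 do not require a countable family.

## 4. Deduced Results

In this section $1<L\le\infty$. Applying Lemma 6, and Theorem 5 to the set of points below $P$, we obtain all the implications between two instances of (4).

**Corollary 12.** *Let $P,P'\in\Delta$.*

(i) *The implication $P\in\mathcal R(T)\Rightarrow P'\in\mathcal R(T)$ holds for all $T\in\mathcal Q_L$ if and only if $P'\preceq P$.*

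(ii) *For regular $\lambda$, the implication $P\in\mathcal R(T,\lambda)\Rightarrow P'\in\mathcal R(T,\lambda)$ holds for all $T\in\mathcal Q_L$ if and only if $P'\sqsubseteq P$.*

The mappings constructed below are continuous and act on $\ell^2$. For each of them, the convergence holds for all admissible steps, and the failure occurs for any one admissible sequence chosen in advance, such as $\lambda_n=1/(n+1)$.

### 4.1. Saejung and Wongchan's Result

Without strong quasi-nonexpansiveness, the bound on $\alpha+\beta$ in Theorem 1 can fall to any smaller value.

**Corollary 13.** *For each $\theta\in[0,1)$, there is $T\in\mathcal Q_L$ with $\mathcal R(T)=\{(\alpha,\beta)\in\Delta:\alpha+\beta\le\theta\}$.*

*Proof.* It suffices to show that $P'\preceq P$ implies $\alpha'+\beta'\le\alpha+\beta$. If $\beta'\le\beta$, use the identity $1-\alpha-\beta=(1-\sigma(\alpha,\beta))(1-\beta)$. If $\beta'>\beta$, then $L<\infty$, and we use $\alpha'+L\beta'\le\alpha+L\beta$. □

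For $0<\omega<1$, the mapping $T_\omega=(1-\omega)I+\omega T$ is strongly quasi-nonexpansive (see [9, Lemma 13]), so $\mathcal R(T_\omega)=\Delta$ for every $T\in\mathcal Q_L$. This is how [9] enlarges the range $\omega\in(0,1/2)$ of [6, 7] to $(0,1)$. Theorem 5 describes what can happen at the remaining endpoint $\omega=1$.

### 4.2. Moudafi's and Yamada's Schemes

The two schemes are related asymmetrically.

**Corollary 14.**

(i) *For each $\theta\in[0,1)$, there is $T\in\mathcal Q_L$ for which (3) converges to $p$ for every contraction $g$, while (2) converges to $p$ for all $\alpha$-Lipschitzian contractions $f$ exactly when $\alpha\le\theta$.*

(ii) *Let $L<\infty$ and $T\in\mathcal Q_L$. If (2) converges to $p$ for all contractions $f$ and all starting points, then so does (3), with the same steps, for all $\beta$-Lipschitzian $g$ with $\beta<1/L$. The constant $1/L$ cannot be increased.*

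*Proof.* For (i), apply Theorem 5 to $R=\{\sigma\le\theta\}$. For (ii), note that $(0,\beta)\sqsubseteq(L\beta,0)$ when $\beta<1/L$. The set $R=\{\tau\le1/L\}$ shows sharpness, since it contains the $\alpha$-axis and no point $(0,\beta)$ with $\beta>1/L$. □

### 4.3. Marino-Xu's and Tian-Jin's Schemes

Convergence of the combined scheme does not follow even from convergence of both its constituents.

**Corollary 15.** *There is $T\in\mathcal Q_L$ such that (2) and (3) converge to $p$ for all contractions, while $(\alpha,\beta)\notin\mathcal R(T)$ whenever*
$$\alpha>0\quad\text{and}\quad\beta>(1-\alpha)/L .$$
*For $L=\infty$, the region of this mapping consists exactly of the two axes of $\Delta$.*

*Proof.* The set $R=\{\sigma=0\}\cup\{\tau\le1/L\}$ is a closed lower set for $\preceq$, and it contains both axes. □

Since the failure occurs with a self-adjoint $g$, the divergent iteration can be written as
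$$x_{n+1}=\lambda_nf(x_n)+(I-\lambda_nA)Tx_n,\qquad A=I-g .$$
Here $A$ is self-adjoint and strongly positive with coefficient $1-\beta>\alpha$. This is the scheme of [4], and of [7] with $\omega=1$, under their hypotheses on $f$ and $A$.

## 5. A Discussion on Suzuki's Result

Theorem 5 holds for every $L>1$ and is false for $L=1$. For comparison, we record the known situation at that endpoint. The argument is Suzuki's [12], as used in [9, Section 5].

**Proposition 16.** *If $T$ is nonexpansive with a fixed point and $\lambda$ is admissible, then $\mathcal R(T,\lambda)$ is either empty or equal to $\Delta$.*

*Proof.* A nonempty region contains $(0,0)$. Let $\{x_n\}$ be given by (4), and put $\theta=\alpha+\beta<1$. Let $\{v_n\}$ be given by (1) with $u=f(p)+g(p)$, so that $v_n\to p$. Since $T$ is nonexpansive,
$$\|x_{n+1}-v_{n+1}\|\le\big(1-(1-\theta)\lambda_n\big)\|x_n-v_n\|+\theta\lambda_n\|v_n-p\| .$$
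Lemma 2 gives $x_n\to p$. □

Thus at $L=1$ convergence at any one point of $\Delta$ implies convergence at all of them. For any $L>1$, only the implications of Lemma 6 remain.

*Remark 17.* In finite dimension, a continuous mapping with $\|Tx\|<\|x\|$ for $x\ne0$ is strongly quasi-nonexpansive by compactness, so its region is $\Delta$. Examples with $R\neq\Delta$ and all the properties in Theorem 5 therefore require infinite dimension. We have not determined the possible regions of general quasi-nonexpansive mappings in finite dimension, nor which nonclosed lower sets occur.
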